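# When Bias Meets Generalization: The Sample Complexity of Order and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrained deep networks in the ordered phase assign almost every input to one class, whereas chaotic networks spread their guesses. We determine how this initial guessing bias relates to learning, for Gaussian tanh networks of finite width $n$ and depth $L$. The learner is a network drawn from the initialization and conditioned to fit the data. In the ordered phase, it learns any two separated classes from a number of examples that depends on neither $n$ nor $L$. In the chaotic phase, once $L\gtrsim\log^2 n$, it stays at chance until it has seen order $nL/\log^4 n$ examples, and order $nL$ examples suffice. A neutral network thus needs about one example per neuron, however simple the task. The lower bound also holds for Langevin training run for any length of time. At the edge of chaos, the sample size diverges with depth. Generalization independent of network size therefore occurs exactly in the most prejudiced phase.

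## 1 Introduction

Mean-field (MF) theory divides the initializations of a deep network into an ordered and a chaotic phase, separated by the edge of chaos (EOC) (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). Francazi et al. (2024) found that untrained networks may favour one class, an effect called initial guessing bias (IGB). Bassi et al. (2025) identified the order parameters of the two theories. They concluded that the initializations with stable gradients are deeply prejudiced, and observed that neutral ones learn poorly. Their theory describes an infinitely wide network before it sees data, so it does not determine what each initial state can learn.

A standard way to isolate the role of the initialization is to draw a network from it, conditioned on fitting the training set. The *volume hypothesis* asserts that this random interpolator generalizes (Valle-Pérez et al., 2019; Chiang et al., 2023). The evidence for wide and deep networks is conflicting (Peleg and Hein, 2024). Alexander et al. (2025) state the question as open and analyze it for matrix factorization. Buzaglo et al. (2024) prove generalization for quantized deep networks, with a sample size linear in the number of student neurons. Recent work treats continuous weights and label noise (Madhow and Wang, 2026), other width scalings (Vaintrob and Hänni, 2026), and shaped activations (Hanin and Jiang, 2026).

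That chaos harms generalization is known from infinite-width kernels and from experiments (Yang and Salman, 2019; Xiao et al., 2020). Mingard et al. (2025) show that the simplicity bias of tanh networks fades in the chaotic phase, and ask for a quantitative rate. Kernels alone cannot supply it at finite width, because conditioning on data selects exponentially rare networks, to which the MF recursions need not apply.

**Main Contributions.**

- We prove that **ordered networks generalize at a rate independent of width and depth**, with no relation assumed between the two.
- We prove that **chaotic networks have sample complexity $nL$, up to a factor $\log^4 n$**. This covers the whole neutral phase.
- The lower bound comes from a **large deviation estimate**: a chaotic network correlates with any given target with probability at most $\exp(-cnL/\log^4 n)$.
- We show that **the EOC does not minimize sample complexity**, and we extend the chaotic lower bound to Langevin training.

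To our knowledge, neither the uniform bound in the ordered phase nor a lower bound of order width times depth was known for these networks.

## 2 Background

### 2.1 Setup

Let $\phi=\tanh$ and fix $\sigma_w,\sigma_b>0$. An input $x$ on the unit sphere of $\mathbb R^d$ is processed by
$$X^0=x,\qquad X^l=n^{-1/2}\phi(\sigma_wW^lX^{l-1}+\sigma_bb^l)\in\mathbb R^n\quad(1\le l\le L),$$
$$f(x)=G(x)+\sigma_bb^{L+1},\qquad G(x)=\sigma_w\langle w,X^L\rangle .$$
The predicted label is $\hat y=\operatorname{sign}f$. Under the initialization $P$, all parameters are independent standard Gaussians. This is the usual fan-in scaling.

A *task* consists of an input law $\mu$ and a labelling $y$ with values $\pm1$. We call it:

- *balanced* if $\int y\,d\mu=0$;
- *separated* if $\mu$ is carried by two disjoint compact sets $\mathcal X_\pm$ on which $y=\pm1$;
- *diffuse* if $(\mu\otimes\mu)(|x-x'|\le t)\le C_\mu t^\nu$ for some $C_\mu,\nu>0$ and all $t>0$.

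Two opposite spherical caps give an example with all three properties. The classes may have any shape.

### 2.2 Order, chaos and prejudice

For $H\sim N(0,q)$ set
$$V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\phi(H)^2,\qquad \chi(q)=\sigma_w^2\,\mathbb E\phi'(H)^2 .$$
The map $V$ has a unique fixed point $q_*$, and we write $\chi=\chi(q_*)$. The initialization is ordered if $\chi<1$, at the EOC if $\chi=1$, and chaotic if $\chi>1$.

The MF covariance of two distinct inputs tends with depth to a limit $c_*$. By Bassi et al. (2025), the IGB drift ratio tends to $\gamma=c_*/(q_*-c_*)$. For $\chi\le1$ we have $\gamma=\infty$, which they call *deep prejudice*. For $\chi>1$ the ratio is finite, and the network is *neutral* when $\gamma<1$.

### 2.3 Random interpolators

Draw $m$ independent labelled examples. Then draw the parameters from $P$ conditioned on classifying all of them correctly. We write $\mathcal E_m(n,L)$ for the expected test error $\mu(\hat y\ne y)$, averaged over both draws. Every layer is conditioned, so the network is free to learn features.

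## 3 Connecting prejudice to generalization

**Theorem 3.1 (Sample complexity of the three phases).** Fix a balanced, separated and diffuse task. There are $c,C,n_0>0$, depending only on the task and on $\sigma_w,\sigma_b$, such that the following hold.

1. If $\chi<1$, then for all $n\ge n_0$, $L\ge1$ and $m\ge 1$,
$$\mathcal E_m(n,L)\le C/m .$$
2. If $\chi=1$, then $\mathcal E_m(\infty,L)=\lim_{n\to\infty}\mathcal E_m(n,L)$ exists. It tends to $1/2$ as $L\to\infty$ for each $m$, and it is at most $L^{1+o(1)}/m$.
3. If $\chi>1$, $n\ge n_0$ and $L\ge C\log^2n$, then $\mathcal E_m(n,L)\le CnL/m$ for all $m$, while
$$\bigl|\mathcal E_m(n,L)-\tfrac12\bigr|\le e^{-cL/\log n}\qquad\text{for all } m\le \frac{c\,nL}{\log^4n}.$$

In particular, $\sup_{n\ge n_0,\,L\ge1}\mathcal E_m(n,L)\to0$ as $m\to\infty$ if and only if $\chi<1$.

The proof is assembled in App. E. Table 1 places the result on the phase diagram of Bassi et al. (2025).

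*Table 1: Examples needed to reach a fixed small test error.*

| IGB phase | MF phase | Examples |
|---|---|---|
| Ordered deep prejudice | $\chi<1$ | $O(1)$ |
| Transient deep prejudice | $\chi=1$ | unbounded, at most $L^{1+o(1)}$ (for $n\to\infty$) |
| Finite prejudice or neutrality | $\chi>1$ | between $cnL/\log^4n$ and $CnL$ |

## 4 Best conditions for generalization

An ordered network is constant on the data with overwhelming probability. The next theorem shows that one example from each class removes this entire handicap. Let $\mathcal A$ be the event that $f>0$ on $\mathcal X_+$ and $f<0$ on $\mathcal X_-$.

**Theorem 4.1 (Ordered phase).** Let $\chi<1$ and let the task be separated. For all $n\ge n_0$ and $L\ge1$,
$$P(\mathcal A)\ \ge\ c\,\sup_{x,x'}P\bigl(\hat y(x)\ne\hat y(x')\bigr)\qquad\text{and}\qquad P(\mathcal A)\ge e^{-CL}.$$

Thus a network conditioned to fit one positive and one negative example is correct everywhere with probability at least $c$, whatever its size. The theorem includes $L\gg n$, where finite-width corrections accumulate. The proof (App. B) shows that one common factor governs all derivatives of the network, and that it cancels between the two sides.

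Large biases put any network in the ordered phase. Paying for such a fluctuation gives a bound valid in every phase.

**Corollary 4.2.** For any $\sigma_w,\sigma_b>0$ and any separated task, $P(\mathcal A)\ge e^{-CnL}$ for all $n\ge n_0$ and $L\ge 1$.

## 5 The chaotic phase in detail

In the chaotic phase, no route to the target is substantially more likely than this one.

**Theorem 5.1 (Chaotic networks avoid every target).** Let $\chi>1$ and let $\mu$ be diffuse. There are $c_0,C_0,n_0>0$, depending only on $\sigma_w,\sigma_b,C_\mu,\nu$, with the following property. For $n\ge n_0$ and $L\ge C_0\log^2n$, put
$$\varepsilon=e^{-c_0L/\log n},\qquad \mathcal N=\frac{c_0\,nL}{\log^4n}.$$
Then every measurable $y$ with values in $[-1,1]$ satisfies
$$P\bigl(|\mathrm{Cov}_\mu(y,\hat y)|>\varepsilon\bigr)\le e^{-\mathcal N}.$$

By Corollary 4.2, the exponent is optimal up to the logarithms. Even a half-space is about as unlikely as a prescribed string of one bit per neuron.

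The proof (App. D) follows about $n/\log^3n$ inputs at once. A high moment of the covariance is a function of their Gram matrix that changes sign under many swaps of inputs. It therefore vanishes to high order at the MF fixed point. We realize the finite-width layers as random holomorphic contractions, which turns this vanishing into fast decay.

Using holomorphic contraction to bound a transfer operator goes back to Ruelle (1976). The closest finite-width result we know is that of Das et al. (2019), who prove approximate $n^{1/4}$-wise independence for deep sign networks.

## 6 Training dynamics

Theorem 5.1 constrains any training method through its relative entropy from the initialization.

**Corollary 6.1.** In the setting of Theorem 5.1, let the task be balanced. Every law $Q$ on the parameters has expected test error at least
$$\frac12-\varepsilon-\frac{\mathrm{KL}(Q\|P)+1}{\mathcal N}.$$
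In particular, let $U=\beta\sum_{i\le m}\log(1+e^{-y_if(x_i)})$. Start from $P$ and run any Markov dynamics that preserves the Gibbs law proportional to $e^{-U}P$. At every time, the expected test error is at least
$$\tfrac12-\varepsilon-C(\beta m+1)/\mathcal N .$$

An example is Langevin training of all layers with weight decay, $d\theta=-(\theta+\nabla U)\,dt+\sqrt2\,dB$. No lazy-training approximation is involved.

## 7 Conclusions and outlook

For Gaussian tanh networks, the volume hypothesis holds uniformly in size exactly in the ordered phase. Balanced initial guesses obtained through chaos cost about one example per neuron. Deep prejudice in the ordered phase costs a bounded number of examples. The EOC, although it stabilizes gradients, is not the statistical optimum.

**Limitations.** The upper bounds concern exact interpolation and do not provide an efficient algorithm. Their constants depend on the dimension and geometry of the classes. We have not determined the sample complexity at the EOC for finite width, nor removed the factor $\log^4n$.

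# Supplementary Materials

## A Notation and mean-field facts

Constants $c,C>0$ may change from line to line. They never depend on $n$, $L$, $m$, or the number of inputs being followed. The width is always assumed large. We write $\operatorname{osc}F=\max F-\min F$ over the sphere, and
$$\operatorname{gap}F=\min_{\mathcal X_+}F-\max_{\mathcal X_-}F .$$
The facts in this section are standard.

**Variance.** Since $z\phi'(z)\le\phi(z)$ for $z\ge0$, we have $0<qV'(q)\le V(q)-\sigma_b^2$. So $V$ is a strict contraction in the variable $\log q$, and its iterates $q_l$ converge geometrically to $q_*$. The slope $\alpha=V'(q_*)$ lies in $(0,1)$. Integration by parts gives $\alpha=\chi+\sigma_w^2\mathbb E\phi\phi''<\chi$.

**Covariance.** Let $\psi_q(c)=\sigma_b^2+\sigma_w^2\mathbb E\phi(H)\phi(H')$, where $H,H'$ are centred Gaussians with variance $q$ and covariance $c$. By Hermite expansion, $\psi_q$ is a power series with nonnegative coefficients, infinitely many of them positive. Its derivatives
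$$\psi_q^{(j)}(c)=\sigma_w^2\,\mathbb E\phi^{(j)}(H)\phi^{(j)}(H')$$
are bounded. Also $\psi_q'>0$, $\psi_q(q)=V(q)$ and $\psi_q'(q)=\chi(q)$.

The map $\psi=\psi_{q_*}$ is strictly convex on $[0,q_*]$, and $\psi(c)\ge\sigma_b^2+c$ for $c\le0$. If $\chi\le1$, it follows that $\psi(c)>c$ on $[-q_*,q_*)$. If $\chi>1$, there is a fixed point $c_*\in(0,q_*)$ with slope $\chi_c\in(0,1)$. It attracts compact subsets of $[-q_*,q_*)$ uniformly. We then put $\kappa_*=q_*-c_*$.

**Fixed depth.** Given one layer, the neurons of the next are i.i.d. Consider the inner products among $X^j$ and finitely many of its input derivatives, for fixed $j$. By induction and the law of large numbers, they have bounded moments of all orders. They converge in every $L^r$ to their MF values, uniformly over inputs and directions of norm at most one. The moment bounds also give tightness in the uniform norm.

Hence at depth $j$, the function $G$ converges in law to the Gaussian process $G_j$ with kernel $\mathcal K_{j+1}(\langle x,x'\rangle)-\sigma_b^2$, where
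$$\mathcal K_1(s)=\sigma_b^2+\sigma_w^2s,\qquad \mathcal K_{l+1}=\psi_{q_l}\circ\mathcal K_l,\qquad q_l=\mathcal K_l(1).$$
Write $\mathcal K_l(s)=\sum_pk_{l,p}s^p$. All $k_{2,p}$ are positive. Expanding $\psi_{q_l}$ about $\mathcal K_l(0)$ gives
$$k_{l+1,p}\ge\psi_{q_l}'(\mathcal K_l(0))\,k_{l,p}\qquad(p\ge1).\tag{1}$$

**Shifts.** For a separated task, fix a polynomial $\Pi$ without constant term such that $\operatorname{gap}\Pi\ge3$. Up to a random constant, $G_j=\sum_{p\ge1}\sqrt{k_{j+1,p}}\langle g_p,x^{\otimes p}\rangle$ with standard Gaussian tensors $g_p$. Subtracting $\delta\Pi$ shifts these tensors. By the Gaussian shift formula and Cauchy–Schwarz, any set $\mathcal F$ with $\mathbb P(G_j\in\mathcal F)\ge\frac12$ satisfies
$$\mathbb P(G_j-\delta\Pi\in\mathcal F)\ge\tfrac14\exp\Bigl(-C\delta^2\big/\min_{1\le p\le\deg\Pi}k_{j+1,p}\Bigr).\tag{2}$$
Note that $\operatorname{osc}(G_j-\delta\Pi)\le\delta$ implies $\operatorname{gap}G_j\ge2\delta$.

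## B The ordered phase

Assume $\chi<1$ and put $\lambda_j=\chi^{j/2}$. Let $\mathcal B_j$ be a block of $j$ layers, with input in $\mathbb R^d$ or $\mathbb R^n$. Define $r_*\in(0,1)$ by $\sigma_w^2r_*^2+\sigma_b^2=q_*$.

**Lemma B.1.** For $p\ge1$, $|X|\le1$ and unit vectors $v_i$, the infinite-width limit of $|D^p\mathcal B_j(X)[v_1,\dots,v_p]|$ is at most $C_p\lambda_j$.

If $|X|=r_*$, then $|\mathcal B_j(X)|\to r_*$. In this case, in the limit, $D\mathcal B_j(X)$ maps a unit vector orthogonal to $X$ to a vector of length $\lambda_j$ orthogonal to $\mathcal B_j(X)$. It maps the unit radial vector to one with radial component $\alpha^j$.

*Proof.* Let $H$ be a pre-activation with variance $q$, and let $\dot H$ be its derivative along $v$. The function $\phi'(H)^2$ decreases in $|H|$, while $\mathbb E[\dot H^2\mid H]$ increases in $|H|$. Hence $\mathbb E\phi'(H)^2\dot H^2\le\chi(q)|v|^2$. Since $\prod_{l\le j}\chi(q_l)\le C\chi^j$, this proves the case $p=1$.

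For $p\ge2$, every other term in the chain rule contains at least two derivatives of lower order. By induction on $p$, the limiting norms obey $u_l\le\sqrt{\chi(q_l)}\,u_{l-1}+C\chi^l$. Thus $u_j\le C\lambda_j$.

Finally let $|X|=r_*$. If $v\perp X$, then $\dot H$ is independent of $H$. For any $v$, integration by parts gives $\mathbb E\phi(H)\phi'(H)\dot H=\alpha\langle X,v\rangle$. The remaining claims follow. ∎

Let $F_L:\mathbb R^n\to\mathbb R$ be a network with $L\ge0$ hidden layers and no output bias. Define
$$a_L=\mathbb E|DF_L(r_*e_1)e_2|,\qquad s_L=\mathbb E|DF_L(r_*e_1)e_1|,$$
$$M_L=\max_{2\le p\le d+1}\ \sup_{|X|,|v_i|\le1}\mathbb E|D^pF_L(X)[v_1,\dots,v_p]| .$$
The law of $F_L$ is rotation invariant. Split $v=v_\parallel+v_\perp$ relative to $X$, and move $X$ radially to norm $r_*$. For $|X|\le 1$ this gives
$$\Bigl|\,\mathbb E|DF_L(X)v|-a_L|v_\perp|\,\Bigr|\le s_L|v_\parallel|+M_L\bigl||X|-r_*\bigr|\,|v| .\tag{3}$$

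**Lemma B.2.** For $n\ge n_0$ and all $L\ge0$, we have $s_L+M_L\le Ca_L$ and $a_L\ge e^{-C(L+1)}$.

*Proof.* Write $F_{L+j}=F_L\circ\mathcal B_j$ with independent factors. Condition on $\mathcal B_j$, and apply the chain rule, (3) and Lemma B.1. There is $C_1\ge1$, independent of $j$, with the following property. For any $\epsilon>0$, if first $j$ and then $n$ are large, then for all $L$,
$$\begin{aligned}
a_{L+j}&\ge\lambda_j\,[\,a_L-\epsilon(a_L+s_L+M_L)\,],\\
s_{L+j}&\le\lambda_j\,[\,C_1a_L+\epsilon(s_L+M_L)\,],\\
M_{L+j}&\le\lambda_j\,[\,C_1(a_L+s_L)+\epsilon M_L\,].
\end{aligned}$$
The second line uses $\alpha^j\le\lambda_j^2$. In the third, terms with two or more derivatives of $\mathcal B_j$ carry a factor $C\lambda_j^2$. The remaining term is bounded by (3), in which the limit of $|\mathcal B_j(X)|-r_*$ tends to zero with $j$.

For $L<j$, use that $F_0$ is linear. Lemma B.1 then gives $a_L\ge c\lambda_L$ and $s_L,M_L\le C_1a_L$ for large $n$, after enlarging $C_1$ independently of $j$.

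Set $A=4C_1$, $A'=4C_1(1+A)$ and $\epsilon=1/(4(1+A+A'))$. Suppose $s_L\le Aa_L$ and $M_L\le A'a_L$. The three inequalities give $a_{L+j}\ge\frac34\lambda_ja_L$, and then the same two bounds at $L+j$. Induction completes the proof. ∎

**Proof of Theorem 4.1.** We claim that there is a number $\Lambda_{n,L}\ge e^{-CL}$ such that
$$\mathbb E(\operatorname{gap}G)_+\ge c\Lambda_{n,L},\qquad \sup_{x,x'}\mathbb E|G(x)-G(x')|\le C\Lambda_{n,L}.\tag{4}$$

*Step 1: the limiting processes.* Lemma B.1 gives $q_l-\mathcal K_l(s)\le C\chi^l(1-s)$. Hence the positive numbers $\psi_{q_l}'(\mathcal K_l(0))$ converge geometrically to $\chi$. By (1), $k_{j+1,p}\ge c\lambda_j^2k_{2,p}$. Dudley's entropy bound gives $\mathbb E\operatorname{osc}G_j\le C\lambda_j$. Applying (2) with $\delta$ a large multiple of $\lambda_j$, we obtain
$$\mathbb P(\operatorname{gap}G_j>\lambda_j)\ge p_0>0\qquad\text{for all }j\ge1.\tag{5}$$
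This proves (4), with $\Lambda_{n,L}=1$, for any bounded range of depths.

*Step 2: linearization above layer $j$.* Let $j$ be a large constant, to be chosen. The constants in this step do not depend on $j$, provided $n\ge n_0(j)$. For $L\ge j$, write $G=F\circ X$ with $X=X^j$ and $F=F_{L-j}$. Put $a=a_{L-j}$. Fix $x_0$ on the sphere, and let $X_0=X(x_0)$ and $v_0=X_0/|X_0|$.

The vector backpropagated to the first layer of $F$ at $X_0$ depends on that layer's matrix $W$ only through $Wv_0$. Therefore, conditionally on the map $X$,
$$\nabla F(X_0)=\vartheta g+\vartheta'v_0,$$
where $g\sim N(0,I_n)$ is independent of $\vartheta\ge0$. By (3) and Lemma B.2, $\mathbb E[|\vartheta'|\mid X]\le Ca$. If $j$ is large, then also $\mathbb E[\vartheta\mid X]\ge a/2$, with probability tending to one as $n\to\infty$. Expand
$$G(x)-G(x_0)=\vartheta\langle g,X(x)-X_0\rangle+\vartheta'\langle v_0,X(x)-X_0\rangle+\mathrm{Rem}(x).$$
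We bound the three terms in turn.

- The process $\sigma_w\langle g,X(\cdot)\rangle$ converges to $G_j$. By (5), the positive part of the gap of the first term has mean at least $ca\lambda_j$.
- In the limit, $|X(x)|$ is constant on the sphere and bounded below. So $\langle v_0,X-X_0\rangle$ has the same limit as $-|X-X_0|^2/(2|X_0|)$. The second term has expected supremum at most $Ca\lambda_j^2$.
- The remainder is defined on the unit ball of $\mathbb R^d$. Its derivatives consist of $\langle\nabla F(X)-\nabla F(X_0),D^pX\rangle$ and terms with at least two derivatives of $X$. By Lemmas B.1 and B.2, the remainder and its derivatives up to order $d+1$ have expected absolute value at most $Ca\lambda_j^2$. The Sobolev embedding $W^{d+1,1}\subset C^0$ gives $\mathbb E\sup|\mathrm{Rem}|\le Ca\lambda_j^2$.

Fix $j$ so that the first term dominates. This gives the first bound in (4) with $\Lambda_{n,L}=a\lambda_j$. The second bound follows from (3) and the two lemmas.

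*Step 3: the output bias.* The labels of $x$ and $x'$ differ only if $-\sigma_bb^{L+1}$ lies between $G(x)$ and $G(x')$. Thus $P(\hat y(x)\ne\hat y(x'))\le C\Lambda_{n,L}$.

Fix $x_\pm\in\mathcal X_\pm$. The event $\mathcal A$ holds when $-\sigma_bb^{L+1}$ falls in a certain interval of length $(\operatorname{gap}G)_+$, which lies between $G(x_-)$ and $G(x_+)$. Let $\Omega_t=\{\max_\pm|G(x_\pm)|>t\}$. Then
$$P(\mathcal A)\ge c(t)\Bigl(\mathbb E(\operatorname{gap}G)_+-\mathbb E\bigl[|G(x_+)-G(x_-)|;\Omega_t\bigr]\Bigr).$$
Given the hidden layers, $G(x_\pm)$ are jointly Gaussian and centred, with variances at most $\sigma_w^2$. Conditional Cauchy–Schwarz bounds the last expectation by $(C/t)\,\mathbb E|G(x_+)-G(x_-)|$. A large constant $t$ gives $P(\mathcal A)\ge c\Lambda_{n,L}$. ∎

**Proof of Corollary 4.2.** Since $q_*\ge\sigma_b^2$, there is $\sigma_b'>\sigma_b$ for which the initialization $P'$ is ordered. Regard $P$ and $P'$ as laws of the weights and of the vector $\mathbf b\in\mathbb R^{nL+1}$ of scaled biases. Then
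$$dP/dP'\ge\exp(-|\mathbf b|^2/2\sigma_b^2).$$
Theorem 4.1 gives $P'(\mathcal A)\ge e^{-CL}$, while $P'(|\mathbf b|^2>10\sigma_b'^2nL)\le e^{-nL}$. Combining the three bounds proves the claim. ∎

## C The edge of chaos

**Proposition C.1.** Let $\chi=1$, and let the task be as in Theorem 3.1. Then $\mathcal E_m(\infty,L)$ exists and tends to $\frac12$ as $L\to\infty$. Moreover, $\liminf_nP(\mathcal A)\ge\exp(-L^{1+o(1)})$.

*Proof.* For $s<1$, let $u_l=q_l-\mathcal K_l(s)>0$. Its upper limit $\bar u$ satisfies $\bar u\le q_*-\psi(q_*-\bar u)$, so $\bar u=0$. Taylor expansion gives
$$u_{l+1}=\chi(q_l)u_l-(\zeta+o(1))u_l^2,\qquad\zeta=\psi''(q_*)/2>0.$$
Take reciprocals and use that $\chi(q_l)\to1$ geometrically. This yields $l\,u_l\to1/\zeta$ for every $s<1$.

The training inputs $x_1,\dots,x_m$ and a test input $x_0$ are almost surely distinct. Their limiting covariance is nonsingular, because all $k_{L+1,p}$ are positive. Dominated convergence shows that $\mathcal E_m(\infty,L)$ exists and equals the error under the Gaussian limit.

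As $L\to\infty$, the vector $\bigl(\sqrt{\zeta L}\,(f(x_a)-f(x_0))\bigr)_{a\ge1}$ tends to $N(0,I+\mathbf 1\mathbf 1^\top)$ and decorrelates from $f(x_0)$. Given this vector, a nonconstant sign pattern confines $\sqrt{\zeta L}f(x_0)$ to a bounded interval. So $\sqrt L$ times the probability of the pattern has a positive limit that depends only on the pattern.

If both labels occur in the sample, the limiting law of $\hat y(x_0)$ is therefore independent of $x_0$. If only one occurs, the limiting prediction is that label. In both cases the error tends to $\frac12$.

For the last claim, $\psi'_{q_l}(\mathcal K_l(0))=1-(2+o(1))/l$. By (1), $k_{L+1,p}\ge L^{-2-o(1)}k_{2,p}$. The increments of $G_L$ have variance at most $C\min(|x-x'|^2,1/L)$. By Dudley's bound, the set
$$\mathcal F=\{F:\operatorname{osc}F\le\delta,\ |F(x_0)|\le C\},\qquad\delta=C\sqrt{\log L/L},$$
has probability at least $\frac12$. By (2), with probability at least $\exp(-L^{1+o(1)})$, the process $G_L$ is bounded by $C$ and has gap at least $2\delta$. The output bias then lands in the gap with probability at least $c\delta$. Since $\mathcal A$ is open, the bound passes to $\liminf_n$. ∎

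## D The chaotic phase

Assume $\chi>1$. For $k$ inputs, let $\Sigma^l_{ab}=\sigma_b^2+\sigma_w^2\langle X^{l-1}(x_a),X^{l-1}(x_b)\rangle$. These matrices form a Markov chain with transition
$$\Sigma\ \longmapsto\ \Sigma'=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}{n}\sum_{i=1}^n\phi(H_i)\phi(H_i)^\top,\qquad H_i\overset{\rm iid}\sim N(0,\Sigma).\tag{6}$$
Principal submatrices follow the same rule. Given $\Sigma^{L+1}$, the outputs have law $N(0,\Sigma^{L+1})$.

Write $Tu(\Sigma)=\mathbb Eu(\Sigma')$ and $\Phi(\Sigma)=\mathbb E\Sigma'$. Both make sense for every positive semidefinite $\Sigma$. The map $\Phi$ fixes $\Sigma_*=c_*\mathbf 1\mathbf 1^\top+\kappa_*I$.

### D.1 Two inputs

Let $D=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}>0$, and let $D_j$ be its value $j$ steps later.

**Lemma D.1.** There are $j_0\ge1$ and $D_*\in(0,\kappa_*]$ such that the following hold uniformly in the starting state.

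1. $\mathbb E(D/D_1)^{n/4}\le C^n$.
2. $\mathbb E(D_*/D_{j_0})^s\le1+2e^{-s}(D_*/D)^s$ for $1\le s\le cn$.
3. For each $\epsilon>0$ there is $j$ with the following property. If $D\ge D_*/e$, then after $j$ steps all entries are within $\epsilon$ of $\Sigma_*$, with probability at least $1-e^{-c(\epsilon)n}$.

*Proof.* Write the two pre-activations as $H$ and $H+\delta\tilde H$, where $\delta=\sqrt D$ and $\operatorname{Var}\tilde H=1$. The triple $(\operatorname{Var}H,\operatorname{Cov}(H,\tilde H),\delta)$ ranges over a compact set, once we allow $\delta=0$. Put
$$U=\bigl(\phi(H+\delta\tilde H)-\phi(H)\bigr)/\delta,$$
extended continuously to $\delta=0$. Then
$$|\tilde H|e^{-2|H|-2\delta|\tilde H|}\le|U|\le|\tilde H|.$$
By Hölder's inequality, $\mathbb E|U|^{-1/2}\le C$. In particular $\mathbb EU^2\ge c$. Since $D_1/D=\sigma_w^2n^{-1}\sum_iU_i^2$, the AM–GM inequality proves part 1.

The next triple and the ratio $D_1/D$ are continuous functions of $\delta$ and of the averages of $\phi(H)^2$, $\phi(H)U$ and $U^2$. Fix a number of steps. By Bernstein's inequality and compactness, the triples and ratios follow their MF values to any fixed accuracy, with probability $1-e^{-cn}$.

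It remains to study the MF trajectory. Let $v$ be the conditional variance of the second pre-activation given the first, so that $v\le D$. After one step,
$$v'=D\min_t\bigl[\sigma_w^2\mathbb E(U-t\phi(H))^2+\sigma_b^2t^2\bigr]\ge cD .$$
Also, with $q=\Sigma_{22}$,
$$v'\ge\sigma_w^2\,\mathbb E\operatorname{Var}\bigl(\phi(H+\delta\tilde H)\mid H\bigr)=\psi_q(q)-\psi_q(q-v).$$
The right side increases in $v$ and is at least $\chi(q)v-Cv^2$. Since $\chi(q_l)\to\chi>1$, there are $\chi'>1$ and $v_*>0$ such that the MF values satisfy $D_j\ge\min(c\chi'^jD,v_*)$ for all large $j$.

Take $D_*=\min(v_*/2,\kappa_*)$ and $j_0$ large. Then $D_{j_0}\ge\min(eD,D_*)$ outside an event of probability $e^{-cn}$. By part 1 and Cauchy–Schwarz, that event contributes at most $C^se^{-cn/2}$ to $\mathbb E(D/D_{j_0})^s$. This is at most $e^{-s}$ when $s/n$ is small, which proves part 2.

For part 3, the MF variances tend to $q_*$, and eventually $D_j\ge v_*$. So the trajectory approaches a compact set that is attracted uniformly to $\Sigma_*$. Continuity of the iterates of $\Phi$ completes the proof. ∎

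### D.2 A norm in which the mean map contracts

Let $\Lambda=(I+\mathbf 1\mathbf 1^\top)^{-1/2}$. For $v\in\mathbb C^k$,
$$|\Lambda v|^2=\min_t\bigl(|t|^2+|v-t\mathbf 1|^2\bigr).$$
The dual norm is given by $|u|_+^2=|u|^2+|\sum_au_a|^2$. For a complex matrix $E$ with diagonal vector $d_E$, define
$$\|E\|=\|\Lambda E\Lambda\|_{\rm op}+M|\Lambda d_E|,$$
where $M\ge1$ is a constant. Every entry of $E$ is at most $2\|E\|$ in modulus.

**Lemma D.2.** There are $M$, $\epsilon_0>0$ and $\rho<1$, independent of $k$, such that $\Phi$ extends holomorphically to the complex symmetric matrices with $\|\Sigma-\Sigma_*\|\le2\epsilon_0$, and is $\rho$-Lipschitz there.

*Proof.* The entrywise product satisfies $\|E\circ E'\|\le C\|E\|\|E'\|$. For the diagonal part, this follows from the formula for $|\Lambda v|$. For the operator part, write $u^\top(E\circ E')v=\bar u^\top(E\otimes E')\bar v$, where $\bar u=\sum_au_ae_a\otimes e_a$. Then note that
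$$|(\Lambda^{-1}\otimes\Lambda^{-1})\bar u|^2=3|u|^2+\Bigl|\sum_au_a\Bigr|^2\le3|u|_+^2 .$$

Let $E=\Sigma-\Sigma_*$. An off-diagonal entry of $\Phi(\Sigma)$ is a fixed function of $(E_{aa},E_{bb},E_{ab})$. This function is analytic near zero, because a nondegenerate Gaussian density is analytic in its covariance. Substitute $d_E\mathbf 1^\top$, $\mathbf 1d_E^\top$ and $E$ into its power series, using entrywise products. Then correct the diagonal by an analytic function of $d_E$. By the product bound, $\Phi$ is holomorphic and bounded on a ball independent of $k$.

For a constant $\beta_0$, the derivative at $\Sigma_*$ is
$$E\mapsto\chi_cE+\beta_0(d_E\mathbf 1^\top+\mathbf 1d_E^\top)+(\alpha-\chi_c-2\beta_0)\operatorname{diag}(d_E).$$
The image has diagonal $\alpha d_E$. Its norm is therefore at most $\chi_c\|\Lambda E\Lambda\|_{\rm op}+(C+\alpha M)|\Lambda d_E|$. For large $M$ the derivative is a strict contraction. Cauchy's estimates extend this to a small ball. ∎

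We decrease $\epsilon_0$ below when needed. Put
$$\ell=\log n,\qquad \rho_1=\tfrac{1+\rho}2,\qquad J=\Bigl\lceil\tfrac{2\ell}{\log(1/\rho_1)}\Bigr\rceil .$$
For a small constant $\eta>0$, set
$$r=\frac\eta\ell,\qquad K=\frac{\eta^3n}{\ell^2},\qquad p=4\Bigl\lfloor\frac{\eta K}{4\ell}\Bigr\rfloor .$$
Thus $\sqrt{K/n}=\sqrt\eta\,r$ and $p\ell\le\eta K$. From now on $k\le2p$.

### D.3 A holomorphic version of one layer

We want to move the covariance into the complex domain. Moving the pre-activations with it could hit the poles of $\tanh$. We therefore cap their displacement and account for the excess by a likelihood ratio.

For $t_0\in[3,4]$, define bidiscs in the variable $z=(s,t)$:
$$\mathbb D=\{|s|\le2,\ |t|\le t_0\},\qquad \mathbb D'=\{|s|\le1,\ |t|\le t_0-1/J\}.$$

**Lemma D.3.** Let $\Sigma(z)$ be symmetric, holomorphic near $\mathbb D$, and real for real $z$. Suppose that $\|\Sigma(0)-\Sigma_*\|\le\epsilon_0$, and that $\|\Sigma(z)-\Sigma(0)\|\le2r$ on $\mathbb D$. Then there are random functions $\Sigma'(z)$ and $w(z)$, holomorphic near $\mathbb D'$, with the following properties.

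1. For real $z$, $\Sigma'(z)$ is real, and $\mathbb E[w(z)u(\Sigma'(z))]=Tu(\Sigma(z))$ for all bounded measurable $u$.
2. $\mathbb E|w(z)|^2\le1+1/n$. Also $\Sigma'(z)=\Sigma'(0)$ whenever $\Sigma(z)=\Sigma(0)$.
3. With probability at least $1-e^{-K}$,
$$\sup_{\mathbb D'}\|\Sigma'(z)-\Phi(\Sigma(z))\|\le C\sqrt\eta\,r,$$
where $C$ does not depend on $\eta$.

*Proof.* **Construction.** Let $S=[\mathbf 1\,|\,I]$, with columns indexed by $0,\dots,k$. Put
$$\Gamma(z)=\operatorname{diag}(c_*,\kappa_*I)+S^\top\Lambda^2(\Sigma(z)-\Sigma_*)\Lambda^2S .$$
Then $S\Gamma S^\top=\Sigma$. Since $S^\top\Lambda$ is an isometry, the second summand has operator norm at most $\|\Sigma-\Sigma_*\|$.

With $\kappa_0=\frac12\min(c_*,\kappa_*)$, factor
$$\Gamma-\kappa_0I=RR^\top,\qquad R=\begin{pmatrix}R_{00}&0\\R_{\cdot0}&R_\circ\end{pmatrix}.$$
Here $R_{00}=(\Gamma_{00}-\kappa_0)^{1/2}$, $R_{a0}=\Gamma_{a0}/R_{00}$, and $R_\circ$ is the symmetric square root of the Schur complement, defined by its power series. For small $\epsilon_0$, the matrix $R(z)$ is holomorphic and bounded, and $\|R(z)-R(0)\|_{\rm op}\le Cr$.

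Let $g,\xi\in\mathbb R^{k+1}$ be independent standard Gaussians, and put $\Delta(z)=(R(z)-R(0))g$. Regard each coordinate $\Delta_a$ as an element of the Hardy space $\mathcal H=H^2(\mathbb D)$. Its norm is the root mean square on the torus $\{|s|=2,|t|=t_0\}$. Then
$$\sum_a\|\Delta_a\|_{\mathcal H}^2\le Cr^2|g|^2,\qquad \mathbb E\|\Delta_a\|_{\mathcal H}^2\le Cr^2.\tag{7}$$
On $\mathbb D''=\{|s|\le\frac32,\ |t|\le t_0-\frac1{2J}\}$, point evaluation in $\mathcal H$ has norm at most $C_1\sqrt\ell$.

Let $\hat\Delta_a$ be the projection of $\Delta_a$ onto the ball of radius $1/(2C_1\sqrt\ell)$ in $\mathcal H$. It is a real multiple of $\Delta_a$, and $|\hat\Delta_a|\le\frac12$ on $\mathbb D''$. Define
$$Z(z)=R(0)g+\hat\Delta(z)+\sqrt{\kappa_0}\,\xi,\qquad H_a(z)=Z_0(z)+Z_a(z),$$
$$\Xi=(\Delta-\hat\Delta)/\sqrt{\kappa_0},\qquad \omega=\exp\bigl(\Xi^\top\xi-\tfrac12\Xi^\top\Xi\bigr).$$
On $\mathbb D''$ we have $|\operatorname{Im}H_a|\le1$. In that strip, $\phi$ and $\phi'$ are holomorphic and bounded.

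Take $n$ independent copies. Define $\Sigma'(z)$ by (6), and let $w$ be the product of the $n$ weights $\omega$. For real $z$, the weight $\omega$ shifts $\xi$ by $\Xi$. Under it, $Z\sim N(0,\Gamma(z))$ and $H\sim N(0,\Sigma(z))$. This proves part 1. The last claim of part 2 holds because $\Delta(z)=0$ whenever $\Sigma(z)=\Sigma(0)$.

**The weights.** Integrating over $\xi$ gives $\mathbb E_\xi\omega=1$ and $\mathbb E_\xi|\omega|^2=e^{|\Xi|^2}$. On $\mathbb D''$ we have $|\Xi|^2\le C\ell Y^2$, where
$$Y^2=\sum_a\|\Delta_a-\hat\Delta_a\|_{\mathcal H}^2 .$$
By (7), $Y$ and each $\|\Delta_a\|_{\mathcal H}$ are $Cr$-Lipschitz in $g$. For small $\eta$, Gaussian concentration gives
$$\mathbb P(Y>0)\le(k+1)e^{-c\ell/\eta^2}\le n^{-14}.$$
In particular $Y$ has median zero, so concentration also gives $\mathbb Ee^{2|\Xi|^2}\le2$. By Cauchy–Schwarz,
$$\mathbb E|\omega-1|^2\le n^{-6}.\tag{8}$$
This proves part 2.

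The identity $\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_w^2\mathbb E[\omega\phi(H)\phi(H)^\top]=\Phi(\Sigma(z))$ holds for real $z$, and hence on $\mathbb D''$ by analytic continuation. Applying (8) to each entry gives
$$\|\mathbb E\Sigma'(z)-\Phi(\Sigma(z))\|\le C/n.\tag{9}$$

**Subgaussian bounds.** Fix $z\in\mathbb D''$, $i\in\{1,2\}$ and $u$ with $|u|_+\le1$. We claim that $\sum_au_a\phi(H_a)^i$ has subgaussian norm at most $C$.

Projection onto a ball is 1-Lipschitz. So by (7), $Z(z)$ is a $C$-Lipschitz function of $(g,\xi)$. For $a\ge1$, let $Z_a^\circ$ be $Z_a$ with $g_0$ set to zero. Replacing all $Z_a$ by $Z_a^\circ$ changes the sum by at most $C|g_0|$.

The variable $Z_0$ depends only on $(g_0,\xi_0)$, so it is independent of $Z^\circ$. Given $Z_0=\zeta$, the sum $\sum_au_a\phi(\zeta+Z_a^\circ)^i$ is $C$-Lipschitz in the remaining Gaussians. It therefore suffices to bound its mean, uniformly over $|\operatorname{Im}\zeta|\le\frac12$.

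The bound (8) and the continuation argument also apply with $g_0=0$. They give
$$\mathbb E\phi(\zeta+Z_a^\circ)^i=\Psi(v_a)+O(n^{-3}),\qquad \Psi(v)=\int_{\mathbb R}\phi(\zeta+x)^i\,\frac{e^{-x^2/2v}}{\sqrt{2\pi v}}\,dx,$$
where
$$v_a=(R_\circ^2)_{aa}+\kappa_0=\Sigma_{aa}-\Gamma_{00}-2\Gamma_{0a}-R_{a0}^2 .$$
All $v_a$ lie in a small disc around $\kappa_*$, on which $\Psi$ is bounded and Lipschitz. The last formula shows that $|\Lambda v|\le C$. So $v$ is within Euclidean distance $C$ of the constant vector given by its average. Hence $|\Lambda(\Psi(v_a))_a|\le C$, which bounds the mean and proves the claim.

**Concentration.** We use a standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Ch. 4). Take $n$ i.i.d. vectors in dimension $k$ with subgaussian norm at most $C$. With probability at least $1-Ce^{-x}$, their empirical mean and second-moment matrix are within
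$$C\Bigl(\sqrt{(k+x)/n}+(k+x)/n\Bigr)$$
of their expectations, in Euclidean and operator norm respectively.

Apply this to $\Lambda\phi(H)$ and to $\Lambda\phi(H)^2$. With (9) and $k\le K\le n$, we get
$$\mathbb E\|\Sigma'(z)-\Phi(\Sigma(z))\|^K\le\bigl(C\sqrt{K/n}\bigr)^K\qquad(z\in\mathbb D'').$$
The integrand is subharmonic in each variable. By the Poisson formula, its supremum on $\mathbb D'$ is at most $CJ$ times its average on the torus of $\mathbb D''$. Markov's inequality gives part 3. ∎

For a constant family, $w=1$. Lemmas D.2 and D.3 then show that, if $\|\Sigma-\Sigma_*\|\le\epsilon_0$, the true chain satisfies
$$\|\Sigma'-\Sigma_*\|\le\rho\|\Sigma-\Sigma_*\|+C\sqrt\eta\,r\tag{10}$$
with probability at least $1-e^{-K}$. We now fix $\eta<1/18$ small enough that $C\sqrt\eta\le(1-\rho)/8$.

### D.4 Reaching the fixed point

Let $D_{ab}=\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab}$, and define
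$$\mathcal W(\Sigma)=\max\Bigl(1,\ D_*\big/\min_{a\ne b}D_{ab}\Bigr).$$

**Lemma D.4.** There is $J_1\le C\ell$ with the following property. If $\mathcal W(\Sigma)\le e$ and $J_1\le j\le n$, then after $j$ steps the chain is within $r/4$ of $\Sigma_*$, with probability at least $1-e^{-K/2}$.

*Proof.* We first show that a matrix $E$ of size $k'\ge3$ satisfies
$$\|E\|\le C_2\max_{|\mathcal S|=\lceil k'/2\rceil}\|E_{\mathcal S}\|,\tag{11}$$
where $E_{\mathcal S}$ is a principal submatrix. Choose $\mathcal S$ uniformly. It contains a given index with probability $p_1\ge\frac12$, and a given pair with probability $p_2\ge\frac16$. The restrictions of vectors $u,v$ satisfy
$$\mathbb E|u_{\mathcal S}|_+^2\le2|u|_+^2,\qquad \mathbb E\,u_{\mathcal S}^\top d_E=p_1u^\top d_E,$$
$$\mathbb E\,u_{\mathcal S}^\top Ev_{\mathcal S}=p_2\,u^\top Ev+(p_1-p_2)\sum_au_av_aE_{aa}.$$
Duality and Cauchy–Schwarz give (11).

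By Lemma D.1(3), after $O(1)$ steps all principal submatrices of $\Sigma-\Sigma_*$ of size at most two have norm at most $\epsilon_0/C_2$. Suppose this holds up to size $2^i$. By (11), those of size at most $2^{i+1}$ have norm at most $\epsilon_0$. Applying (10) to each of them for $O(1)$ steps brings their norms down to $\epsilon_0/C_2$.

After $O(\log k)$ rounds the whole matrix is covered. A further $O(\log(1/r))$ uses of (10) bring it within $r/4$, and (10) keeps it there. The total failure probability is at most $k^2e^{-cn}+n2^ke^{-K}\le e^{-K/2}$. ∎

### D.5 Decay of alternating functions

Let $p\le k\le2p$, and fix $p/2$ disjoint transpositions of the inputs. Call a function $u(\Sigma)$ *alternating* if each of them changes its sign. The operator $T$ preserves this property.

**Lemma D.5.** If $u$ is alternating, $|u|\le1$, and $\Sigma$ is real with $\|\Sigma-\Sigma_*\|\le r/4$, then $|T^{J+1}u(\Sigma)|\le e^{-p/5}$.

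*Proof.* **Smoothing.** Let $\Sigma_0$ be real and within $\epsilon_0$ of $\Sigma_*$. Then $\Sigma_0\succeq c\Lambda^{-2}$. If $\tilde\Sigma$ is complex symmetric and $\|\tilde\Sigma-\Sigma_0\|\le n^{-2}$, it follows that
$$\|\Sigma_0^{-1/2}\tilde\Sigma\Sigma_0^{-1/2}-I\|_{\rm op}\le Cn^{-2}.$$
The product of $n$ Gaussian densities with covariance $\tilde\Sigma$ then has $L^1$ norm at most $(1+Cn^{-2})^{nk}\le2$. So $T$ maps any function bounded by 1 to one that is holomorphic and bounded by 2 on this neighbourhood.

**Vanishing.** Put $\Sigma_0(t)=\Sigma_*+t(\Sigma-\Sigma_*)$ and $v(t)=T^{J+1}u(\Sigma_0(t))$. By smoothing, $v$ is holomorphic and bounded by 2 for $|t|\le n^{-2}$.

Since $\Sigma_*$ is permutation invariant, each homogeneous Taylor term of $T^{J+1}u$ at $\Sigma_*$ is alternating. A monomial in $j<p/4$ entries involves fewer than $p/2$ indices. It is fixed by one of the transpositions, so it antisymmetrizes to zero. Hence the Taylor coefficients of $v$ of order below $p/4$ vanish.

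**Continuation to a large disc.** For $l\le J$, we construct random curves $\Sigma_l(t)$, holomorphic near $\{|t|\le4-l/J\}$, such that
$$\|\Sigma_l(0)-\Sigma_*\|\le r,\qquad\|\Sigma_l(t)-\Sigma_l(0)\|\le r\rho_1^l.\tag{12}$$
These bounds hold for $l=0$. Given $\Sigma_l$, apply Lemma D.3 with fresh randomness to the magnified family
$$\Sigma(s,t)=\Sigma_l(0)+s\rho_1^{-l}\bigl(\Sigma_l(t)-\Sigma_l(0)\bigr).$$
Set $\Sigma_{l+1}(t)=\Sigma'(\rho_1^l,t)$ and $w_{l+1}(t)=w(\rho_1^l,t)$. Stop if the event in part 3 fails.

Otherwise, the error $\mathcal R=\Sigma'-\Phi(\Sigma)$ satisfies $\mathcal R(0,t)=\mathcal R(s,0)=\mathcal R(0,0)$. The Schwarz lemma in $s$ gives
$$\|\mathcal R(s,t)-\mathcal R(0,0)\|\le2C\sqrt\eta\,r|s| .$$
Together with Lemma D.2, this proves (12) for $l+1$.

Define
$$h(t)=\mathbb E\bigl[w_1(t)\cdots w_J(t)\,Tu(\Sigma_J(t));\ \text{no step fails}\bigr].$$
Smoothing applies to $\Sigma_J(t)$, because $r\rho_1^J\le n^{-2}$. By part 2 and Morera's theorem, $h$ is holomorphic on $|t|<3$, with $|h|\le3$.

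For real $t$, part 1 gives
$$v(t)-h(t)=\sum_{l=1}^J\mathbb E\bigl[w_1(t)\cdots w_l(t)\,T^{J+1-l}u(\Sigma_l(t));\ \text{step } l\text{ is the first to fail}\bigr].$$
By Cauchy–Schwarz, $|v-h|\le2Je^{-K/2}\le e^{-K/3}$ on $(-3,3)$.

**Comparison of coefficients.** We use the two-constants theorem in the following form. A holomorphic function bounded by 5 on a disc, and by $\epsilon\le1$ on a diameter, is bounded by $5\epsilon^{1/3}$ on the concentric disc of half the radius.

Apply this to $v-h$ on $|t|\le n^{-2}$. By Cauchy's estimates, the Taylor coefficients of $h$ satisfy
$$|h_j|\le5e^{-K/9}(2n^2)^j\le5e^{-K/9+\eta K}\qquad(j<p/4).$$
For every $j$ we also have $|h_j|\le3\cdot3^{-j}$. Therefore
$$|v(1)|\le e^{-K/3}+5p\,e^{-K/18}+5\cdot3^{-p/4}\le e^{-p/5}.\qquad∎$$

**Proposition D.6.** There is an integer $B\le C\ell$ such that every alternating $u$ with $|u|\le\mathcal W^p$ satisfies $|T^Bu|\le e^{-p/6}\mathcal W^p$.

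*Proof.* Let $B$ be the least multiple of $j_0$ with $B\ge J_1+J+1$. For $s\in\{p,2p\}$, summing Lemma D.1(2) over pairs gives $T^{j_0}\mathcal W^s\le k^2+e^{-p/2}\mathcal W^s$. Iterating,
$$T^B\mathcal W^s\le2k^2+e^{-p/2}\mathcal W^s.\tag{13}$$
If $\mathcal W(\Sigma)>e$, this already proves the claim.

If $\mathcal W(\Sigma)\le e$, split $u=u1_{\{\mathcal W=1\}}+u1_{\{\mathcal W>1\}}$. The first part is alternating and bounded by 1. By Lemmas D.4 and D.5, it contributes at most $e^{-p/5}+e^{-K/2}$.

Since $D_*\le\kappa_*$, we have $\mathcal W=1$ within distance $r/4$ of $\Sigma_*$. By Lemma D.4, (13) and Cauchy–Schwarz, the second part contributes at most $(2k^2+e^{2p})^{1/2}e^{-K/4}$. The two contributions sum to at most $e^{-p/6}$. ∎

### D.6 Proof of Theorem 5.1

Let $N=\lceil e^{\eta'L/B}\rceil$ for a small constant $\eta'$. Taking $C_0$ large ensures $N\ge n^{10}$. Draw $N$ independent pairs $(x_i,x_i')\sim\mu\otimes\mu$, and put
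$$Y_i=\tfrac12\bigl(y(x_i)-y(x_i')\bigr)\bigl(\hat y(x_i)-\hat y(x_i')\bigr),\qquad \bar Y=\frac1N\sum_iY_i .$$

For a fixed network, Chebyshev's inequality shows that $|\bar Y-\mathrm{Cov}_\mu(y,\hat y)|\le N^{-1/10}$ with probability at least $\frac34$. Since $\mu$ is diffuse, the $2N$ points are $N^{-3/\nu}$-separated with probability at least $\frac34$. By Fubini's theorem, some fixed separated set of points satisfies
$$P\bigl(|\mathrm{Cov}_\mu(y,\hat y)|>2N^{-1/10}\bigr)\le2P\bigl(|\bar Y|>N^{-1/10}\bigr).$$

Expand $\mathbb E\bar Y^p$ as an average over $p$-tuples of indices. There are two cases.

- *Fewer than $p/2$ indices occur exactly once.* Then at least $p/4$ positions repeat an earlier index. These tuples form a fraction at most $2^p(p/N)^{p/4}$, and each contributes at most $2^p$.
- *At least $p/2$ indices occur exactly once.* The tuple involves $k\in[p,2p]$ inputs. The conditional mean of its product, given $\Sigma^{L+1}$, is bounded by $2^p$. As a function of $\Sigma^{L+1}$, with the factors involving $y$ held fixed, it changes sign under the swap of each pair that occurs once. Also $\mathcal W(\Sigma^1)\le CN^{6/\nu}$, so Proposition D.6 applies to $\lfloor L/B\rfloor$ successive blocks.

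For small $\eta'$ and large $C_0$, we obtain
$$\mathbb E\bar Y^p\le\bigl(4(p/N)^{1/4}\bigr)^p+\bigl(CN^{6/\nu}e^{-\lfloor L/B\rfloor/6}\bigr)^p\le N^{-p/5}.$$
Since $p$ is even, Markov's inequality gives $P(|\bar Y|>N^{-1/10})\le N^{-p/10}$. Finally, $\log N\ge cL/\ell$ and $p\ge cn/\ell^3$. This proves the theorem. ∎

## E From the initialization to the test error

The first lemma is the standard Occam bound for posterior sampling; see Buzaglo et al. (2024).

**Lemma E.1.** If a prior gives mass at least $\pi_0$ to classifiers with zero test error, then its random interpolator has expected error at most $(1+\log(1/\pi_0))/m$.

*Proof.* A classifier with error above $\epsilon$ fits the sample with probability at most $e^{-\epsilon m}$. So the interpolator has error above $\epsilon$ with probability at most $\min(1,e^{-\epsilon m}/\pi_0)$. Integrate over $\epsilon$. ∎

**Proof of Theorem 3.1.** *Part 1.* With probability at least $1-2^{1-\lfloor m/2\rfloor}$, the first $\lfloor m/2\rfloor$ examples contain both labels. By Theorem 4.1, the prior conditioned on fitting them gives $\mathcal A$ mass at least $c$. Apply Lemma E.1 to this conditioned prior and the remaining examples.

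*Part 2 and the upper bound in part 3.* Combine Lemma E.1 with Proposition C.1 and Corollary 4.2, respectively.

*The lower bound in part 3.* We must show that fitting the sample is much more likely than correlating with the target. Theorem 5.1 gives both estimates.

Let $G_+=\mu(\hat y=1)$. We first show that $\mathbb E[G_+(1-G_+)]\ge c$. Two independent inputs are at distance at least $c$ with probability at least $\frac12$. For such inputs, Lemma D.1(2) with $s=1$, together with Lemma D.1(1), gives $\mathbb E[1/D_L]\le C$. Hence $D_L\ge c$ with probability at least $\frac12$.

Given the hidden layers, $G(x)-G(x')$ is Gaussian with variance $D_L$, and both values have variance at most $\sigma_w^2$. So the output bias separates them with probability at least $c$. This proves the claim. It follows that, for some constant $\tau>0$, the event $\Omega=\{\tau\le G_+\le1-\tau\}$ has $P(\Omega)\ge\tau$.

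Let $Z_j$ be the $P$-probability that $\Omega$ holds and the first $j$ examples are fitted. Suppose $Z_j\ge e^{-\mathcal N/2}$, and let $Q$ be $P$ conditioned on this event. Put $u(x)=\mathbb E_Q\hat y(x)$ and $\bar u=\int u\,d\mu$. Then $|\bar u|\le1-2\tau$. Apply Theorem 5.1 to the target $\tilde y=\operatorname{sign}(u-\bar u)$:
$$\int|u-\bar u|\,d\mu=\mathbb E_Q\mathrm{Cov}_\mu(\tilde y,\hat y)\le\varepsilon+e^{-\mathcal N/2}\le2\varepsilon .$$
Outside a set of inputs of measure $2\varepsilon/\tau$, both labels therefore have $Q$-probability at least $\tau/2$. Consequently $Z_{j+1}\ge\tau Z_j/2$, with conditional probability at least $1-2\varepsilon/\tau$.

For $m\le c\mathcal N$ we have $\tau(\tau/2)^m\ge e^{-\mathcal N/2}$. By induction, the sample is fitted with $P$-probability at least $e^{-\mathcal N/2}$, except on a set of samples of probability $2m\varepsilon/\tau$. For every other sample, Theorem 5.1 shows that the interpolator has $\mathbb E|\mathrm{Cov}_\mu(y,\hat y)|\le2\varepsilon$.

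On a balanced task the error equals $\frac12(1-\mathrm{Cov}_\mu(y,\hat y))$. Hence
$$\bigl|\mathcal E_m(n,L)-\tfrac12\bigr|\le(1+m/\tau)\,\varepsilon\le e^{-cL/\log n},$$
where the last step uses $m\le nL$ and $L\ge C\log^2n$. ∎

**Proof of Corollary 6.1.** Every event $\mathcal F$ satisfies $Q(\mathcal F)\log(1/P(\mathcal F))\le\mathrm{KL}(Q\|P)+\log2$. Applying this to the event in Theorem 5.1 gives the first claim.

The second claim uses the entropy argument of Harel et al. (2025). Let $\pi\propto e^{-U}P$, and let $Q$ be the law of the parameters at any time. Since the dynamics preserves $\pi$, data processing gives $\mathrm{KL}(Q\|\pi)\le\mathrm{KL}(P\|\pi)$. Equivalently,
$$\mathrm{KL}(Q\|P)+\mathbb E_QU\le\mathbb E_PU .$$
Now $U\ge0$, and $\mathbb E_PU\le C\beta m$ because $\mathbb E_Pf(x)^2\le\sigma_w^2+\sigma_b^2$. ∎
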